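# Removing postselection in general probabilistic theories: a generalised Stein's lemma for interior states, and a counterexample at the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Postselected hypothesis testing can be solved in any general probabilistic theory (GPT), whereas the proofs of its conventional counterpart, the generalised Stein's lemma, rely on quantum structure. We prove the conventional lemma in every finite-dimensional, locally tomographic GPT with unrestricted effects whose composites are closed under permutations, local effects and local preparations. The alternative may be any closed, convex, permutation-invariant set that is stable under replacing a system by a fixed interior state. The null state may be any interior state, or any state at all if the state space is a simple polytope. At every fixed type I error, the negative logarithm of the optimal $n$-copy type II error equals the measured relative entropy up to $O(n^{2/3}\log^{1/3}n)$. Postselection with success probability $e^{-nr}$, $r<1$, raises the exponent by $O(r^{1/3})$. Both powers are optimal: we construct a GPT in which $n^{2/3}$ and $r^{1/3}$ replace the square roots of quantum theory. Some condition on the null state is necessary: in a second GPT, the strong converse fails at a boundary state, even against an i.i.d. alternative.

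## I. Introduction

### A. Background

The quantum Stein's lemma [2, 3] says that the type II error in testing $\rho^{\otimes n}$ against $\sigma^{\otimes n}$ decays at the same rate for every fixed type I error. Brandão and Plenio [4] proposed an extension to convex families of correlated alternatives, and based on it a reversible theory of quantum resources. After a gap was found in their argument [5], this generalised Stein's lemma was proved by Hayashi and Yamasaki [6] and by Lami [7]. There are now finite-copy [8] and robust [9] versions, as well as versions for channels [10] and von Neumann algebras [11].

Regula, Lami and Wilde [1] solved a postselected variant, in which inconclusive trials are discarded at no cost. Their answer is a regularised Hilbert projective metric. Its derivation uses only convexity, so it holds in every GPT. They observed that no asymptotic result for conventional testing was available at this level of generality. Sonoda, Arai and Hayashi [12] later treated i.i.d. alternatives in Euclidean Jordan algebras, where spectral decompositions still exist. For restricted quantum measurements, Brandão, Harrow, Lee and Peres [13] obtained the exponent at vanishing type I error, under a compatibility condition between the measurements and the hypotheses.

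The two settings are linked by the probability with which postselection succeeds. For two quantum states, Ji and Regula [14] determined how this probability trades against the error exponents. Here we ask how much postselection can help in an arbitrary theory, and when it can be removed. The generalised Stein's lemma follows once postselection with subexponentially small success probability is shown to be useless.

### B. Setting

We use the framework of [1]. A GPT $(\mathcal V,\mathcal C,U)$ consists of a real vector space of finite dimension $d$, a closed, pointed, generating convex cone, and a unit effect $U\in\operatorname{int}\mathcal C^*$. Its states form the set $\mathcal S=\{x\in\mathcal C:U(x)=1\}$. A state is *interior* if it lies in $\operatorname{int}\mathcal C$.

The $n$-copy system has the space $\mathcal V^{\otimes n}$, the unit $U_n=U^{\otimes n}$, and a closed convex cone $\mathcal C_n$ between the minimal and maximal tensor products. A measurement is any finite family in $\mathcal C_n^*$ summing to $U_n$. A *test* is one outcome of a measurement. We call $(\mathcal C_n)_n$ a **composition rule** if:

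- **(C1)** each $\mathcal C_n$ is invariant under permutations;
- **(C2)** $T\otimes f\in\mathcal C_{n+1}^*$ whenever $T\in\mathcal C_n^*$ and $f\in\mathcal C^*$;
- **(C3)** $T(\,\cdot\otimes\omega)\in\mathcal C_n^*$ whenever $T\in\mathcal C_{n+1}^*$ and $\omega\in\mathcal S$.

We refer to the operation in (C3) as *inserting* $\omega$. Our counterexamples will also satisfy

- **(C4)** $T\otimes T'\in\mathcal C_{n+m}^*$ whenever $T\in\mathcal C_n^*$ and $T'\in\mathcal C_m^*$.

Quantum theory satisfies all four conditions, as do the minimal and maximal tensor products of any GPT.

Fix an interior state $\tau$. A nonempty set $\mathcal F_n$ of $n$-copy states is **stable** if it is closed, convex, invariant under permutations, and closed under discarding one system and preparing $\tau$ in its place. In particular, $\tau^{\otimes n}\in\mathcal F_n$. The Brandão–Plenio axioms imply stability, and $\{\sigma^{\otimes n}\}$ is stable for interior $\sigma=\tau$.

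A state $\rho$ is **simple** if $\mathcal V$ has a basis of states $v_1,\dots,v_d$ whose dual basis $\ell_1,\dots,\ell_d$ satisfies, for each $a$,
$$
\ell_a(\rho)>0\qquad\text{or}\qquad \ell_a\in\mathcal C^*. \tag{1}
$$
This means that $\mathcal S$ coincides near $\rho$ with a simplex contained in it. Every interior state is simple. So is every state of a simple polytope, such as a polygon or a product of simplices (a boxworld system).

Logarithms are natural. Write $\beta(T)=\max_{\sigma\in\mathcal F_n}T(\sigma)$, and define
$$
\begin{aligned}
H_\varepsilon(n)&=-\log\min\{\beta(T): T\text{ a test},\ T(\rho^{\otimes n})\ge1-\varepsilon\},\\
D_n&=\inf_{\sigma\in\mathcal F_n}\ \sup_{\{T_y\}}\ \sum_yT_y(\rho^{\otimes n})\log\frac{T_y(\rho^{\otimes n})}{T_y(\sigma)} .
\end{aligned}
$$
The supremum is over all measurements, so $D_n$ is the measured relative entropy. If $\mathcal F_n=\{\sigma^{\otimes n}\}$ and (C4) holds, then $D_n$ is superadditive, and we write
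$$
D^\infty(\rho\|\sigma)=\lim_n D_n/n=\sup_nD_n/n .
$$

A postselected protocol is a measurement $\{M_1,M_2,M_?\}$. Its conditional errors [1] are
$$
\overline\alpha=\frac{M_2(\rho^{\otimes n})}{(M_1+M_2)(\rho^{\otimes n})},\qquad
\overline\beta=\sup_{\sigma\in\mathcal F_n}\frac{M_1(\sigma)}{(M_1+M_2)(\sigma)},
$$
where the denominators are required to be positive. Let $\overline\beta_{\varepsilon,r}(n)$ be the infimum of $\overline\beta$ subject to $\overline\alpha\le\varepsilon$ and $(M_1+M_2)(\rho^{\otimes n})\ge e^{-nr}$. The *gain from postselection at rate* $r$ is
$$
g_\varepsilon(r)=\limsup_{n\to\infty}\frac1n\left[-\log\overline\beta_{\varepsilon,r}(n)-D_n\right].
$$

### C. Results

**Generalised Stein's lemma.** In Section II we show that, for every composition rule, every stable alternative and every simple null state,
$$
H_\varepsilon(n)=D_n+O\big(n^{2/3}\log^{1/3}n\big)\qquad\forall\varepsilon\in(0,1).
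$$
The constant does not depend on the composition rule, and it depends on the alternative only through $\tau$. The strong converse is exponential, and $g_\varepsilon(r)=O(r^{1/3})$ for $r<1$.

**Optimality.** In Section III we construct a composition rule and two interior states for which
$$
H_{1-\delta}(n)\ge nD^\infty(\rho\|\sigma)+c\,n^{2/3}\log^{1/3}(1/\delta)
$$
for small $\delta$ and large $n$. In this theory $g_\varepsilon(r)=\Theta(r^{1/3})$ as $r\to0$. For two full-rank quantum states, the corresponding orders are $\sqrt n$ [15] and $\sqrt r$ (cf. [3, 14]).

**Failure at the boundary.** The same construction gives a theory with a boundary null state and an interior i.i.d. alternative for which the Stein exponent depends on $\varepsilon$.

Our positive result is closest in method to Lami's blurring [7], which also adds systems and then symmetrises. Here the operation is applied to a test, and the added systems are chosen so that an exact telescoping identity replaces spectral arguments.

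## II. Removing postselection

### A. Finite-copy amplification

> **Theorem 1.** Let $\rho$ be simple and $\tau$ interior. There is a constant $K$, depending only on the local GPT, $\rho$ and $\tau$, such that the following holds for every composition rule, every $n$, every stable $\mathcal F_n$ and all $\varepsilon,\delta\in(0,1)$. If a test $M$ satisfies $M(\rho^{\otimes n})\ge\delta$, then some test $M'$ satisfies
> $$
> M'(\rho^{\otimes n})\ge1-\varepsilon,\qquad
> \beta(M')\le\frac{\beta(M)}{\delta}\exp\left(Kn^{2/3}\log^{1/3}\frac{2n}{\varepsilon\delta}\right).
> $$

We use Hoeffding's inequality [16]: a sum of $N$ variables with values in $[-b,b]$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2Nb^2)}$. This holds for independent variables and for sampling without replacement.

**Proof.** Choose $\lambda$ such that $\lambda\tau-\omega\in\mathcal C$ for all $\omega\in\mathcal S$. Extend $\beta$ to functionals on fewer than $n$ systems by padding with $U$. Then $\beta$ is monotone and subadditive, and it is not increased by the average $\operatorname{Sym}$ over all permutations. By (C3) and stability, inserting one state into a positive functional increases $\beta$ by a factor of at most $\lambda$.

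*Step 1: construction.* Take $v_a,\ell_a$ as in (1), and let $\mu$ be the smallest nonzero value of $\ell_a(\rho)$. Put $\bar\ell_a=\ell_a-\ell_a(\rho)U$. Since $\sum_a\ell_a=U$, we have $\sum_a\bar\ell_a=0$. Fix a local measurement $\{E_y\}$ spanning $\mathcal V^*$, and write
$$
\bar\ell_a=\sum_yX_a(y)E_y,\qquad |X_a(y)|\le b,\quad b\ge1 .
$$
Let $t=\log\frac{2n}{\varepsilon\delta}$ and define
$$
m=\lceil K_1n^{2/3}t^{1/3}\rceil,\qquad \gamma=\frac{\mu m}{7n},\qquad \eta_0=e^{-m\gamma^2/(2b^2)},\qquad \eta=4db(n+1)^d\eta_0 .
$$
For a large enough $K_1=K_1(d,b,\mu)$ we have $\eta\le\varepsilon\delta/8$.

If $m\ge n$, then $M'=U_n$ suffices, because $\beta(M)\ge M(\tau^{\otimes n})\ge\lambda^{-n}\delta$. Assume therefore that $k=n-m\ge1$.

Let $A$ be the following test on $m$ systems: measure $\{E_y\}$ on each, and accept if the empirical mean of every $X_a$ lies in $[-\gamma,\gamma]$. Hoeffding's inequality gives $A(\rho^{\otimes m})\ge1-2d\eta_0\ge1-\eta$. For $j\in\mathbb N_0^d$, put $|j|=\sum_aj_a$ and $v^j=\bigotimes_av_a^{\otimes j_a}$. Define
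$$
T=\operatorname{Sym}\big(M(\,\cdot\otimes\rho^{\otimes m})\otimes A\big),\qquad
G=\sum_{|j|=m}T(\,\cdot\otimes v^j),\qquad
T'=\operatorname{Sym}(G\otimes A).
$$
These act on $n$, $k$ and $n$ systems respectively. They are positive by (C1)–(C3), and
$$
T\le\operatorname{Sym}(U_k\otimes A),\qquad \beta(T')\le\lambda^{2m}(n+1)^d\beta(M). \tag{2}
$$
The state $\rho^{\otimes m}$ is a convex combination of permutations of the states $v^j$. As $T$ is symmetric,
$$
Z:=G(\rho^{\otimes k})\ge T(\rho^{\otimes n})\ge\delta(1-\eta)\ge\delta/2 .
$$
We will prove that
$$
T'(\omega)\le Z+\eta\qquad\text{for every state }\omega\in\mathcal C_n. \tag{3}
$$
It suffices to consider symmetric $\omega$.

*Step 2: a telescoping identity.* For $0\le i\le k$, put
$$
h_i=\big(G(\,\cdot\otimes\rho^{\otimes(k-i)})\otimes U_{k-i}\otimes A\big)(\omega).
$$
Then $h_k=T'(\omega)$ and $h_0\le Z$. Applying the identity $x-U(x)\rho=\sum_a\bar\ell_a(x)v_a$ to system $i$ gives
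$$
h_i-h_{i-1}=\sum_a\big(G(\,\cdot\otimes v_a\otimes\rho^{\otimes(k-i)})\otimes\bar\ell_a\otimes U_{k-i}\otimes A\big)(\omega).
$$
For $|j|=m+1$, write $T_{i,j}=T(\,\cdot\otimes\rho^{\otimes(k-i)}\otimes v^j)$. The symmetry of $T$ implies
$$
G(\,\cdot\otimes v_a\otimes\rho^{\otimes(k-i)})=\sum_{|j|=m+1}T_{i,j}\;-\sum_{|j|=m+1,\ j_a=0}T_{i,j}.
$$
The first sum does not depend on $a$, so it cancels against $\sum_a\bar\ell_a=0$. Hence
$$
h_i-h_{i-1}=-\sum_a\ \sum_{|j|=m+1,\ j_a=0}\big(T_{i,j}\otimes\bar\ell_a\otimes U_{k-i}\otimes A\big)(\omega). \tag{4}
$$
If $\ell_a(\rho)=0$, then $\bar\ell_a=\ell_a\in\mathcal C^*$, and the contribution of $a$ to (4) is nonpositive. Every other term has absolute value at most $bP$, where
$$
P=(T_{i,j}\otimes U_{k-i+1}\otimes A)(\omega),\qquad j_a=0,\quad \ell_a(\rho)\ge\mu .
$$

*Step 3: the remaining terms are small.* By (2), $P$ is at most the probability that both checks accept in the following classical experiment.

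Measure all $n$ systems of $\omega$ with $\{E_y\}$. Independently, measure all systems of $\rho^{\otimes(k-i)}\otimes v^j$. Form a pool of $n$ outcomes from these fresh outcomes and the first $i-1$ outcomes of $\omega$. The first check applies the acceptance rule of $A$ to the last $m$ outcomes of $\omega$. The second applies it to a uniformly random $m$-element subset of the pool.

Consider the values of $X_a$, and let $\bar X$ be their mean over the $n$ outcomes of $\omega$. These outcomes are exchangeable. The fresh values are independent, and their sum has expectation $-(m+1)\ell_a(\rho)\le-7n\gamma$. Thus each of the following statements fails with probability at most $\eta_0$:

1. $\bar X$ exceeds the mean of the last $m$ values by at most $\gamma$.
2. The first $i-1$ values sum to at most $(i-1)\bar X+n\gamma$.
3. The fresh values sum to at most $-6n\gamma$.
4. The mean of the random subset exceeds the mean of the pool by at most $\gamma$.

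Suppose that all four hold and the first check accepts. Then $\bar X\le2\gamma$, so the pool has mean at most $-3\gamma$. The subset then has mean at most $-2\gamma$, and the second check rejects. Therefore $P\le4\eta_0$.

There are at most $kd(m+2)^{d-1}\le d(n+1)^d$ triples $(i,a,j)$. Summing (4) over $i$ proves (3).

*Step 4: normalisation.* By (3), $M'=T'/(Z+\eta)$ is a test. It satisfies
$$
M'(\rho^{\otimes n})=\frac{Z\,A(\rho^{\otimes m})}{Z+\eta}\ge1-\eta-\frac{2\eta}{\delta}\ge1-\varepsilon .
$$
By (2), $\beta(M')\le2\delta^{-1}\lambda^{2m}(n+1)^d\beta(M)$, which has the required form. ∎

### B. Asymptotic error exponent

> **Theorem 2 (Generalised Stein's lemma).** Let $\rho$ be simple and $\tau$ interior. There is a constant $K$, depending only on the local GPT, $\rho$ and $\tau$, such that for every composition rule and every stable $\mathcal F_n$,
> $$
> |H_\varepsilon(n)-D_n|\le Kn^{2/3}t^{1/3}\qquad\text{whenever}\quad t:=\log\frac{2n}{\varepsilon(1-\varepsilon)}\le n .
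> $$

**Proof.** The condition on $t$ forces $n\ge3$. Using two-outcome measurements in the definition of $D_n$ gives the usual weak converse,
$$
(1-\varepsilon)H_\varepsilon(n)\le D_n+\log2. \tag{5}
$$
Since $H_{1/n}(n)\le n\log\lambda+\log2$, this implies $H_{1/n}(n)\le D_n+O(1)$.

Next, let $B=e^{-H_{1-1/n}(n)}$. By the minimax theorem, there is $\sigma^*\in\mathcal F_n$ such that every test with $T(\rho^{\otimes n})\ge1/n$ has $T(\sigma^*)\ge B$. Put $\sigma=\frac12(\sigma^*+\tau^{\otimes n})\in\mathcal F_n$.

Take any measurement, with outcome distributions $P$ and $Q$ on $\rho^{\otimes n}$ and $\sigma$. The event $\{P>2Q/B\}$ has probability less than $B$ under $\sigma^*$, and hence less than $1/n$ under $P$. Also $P\le2\lambda^nQ$ everywhere. Consequently,
$$
D_n\le\log(2/B)+\tfrac1n\log(2\lambda^n)=H_{1-1/n}(n)+O(1).
$$
Finally, Theorem 1 and the inequality $t\le n^{2/3}t^{1/3}$ give
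$$
H_{1-1/n}(n)-O(n^{2/3}t^{1/3})\le H_\varepsilon(n)\le H_{1/n}(n)+O(n^{2/3}t^{1/3}).
$$
Together with the two previous estimates, this proves the theorem. ∎

> **Corollary 3.** Under the assumptions of Theorem 2:
>
> (i) For every $\varepsilon\in(0,1)$, $\liminf_n H_\varepsilon(n)/n=\liminf_nD_n/n$, and likewise for $\limsup$.
>
> (ii) Let $0<\Delta<K$, let $n$ be large, and put $\delta_n=8ne^{-n(\Delta/K)^3}$. Every test with $\beta\le e^{-D_n-n\Delta}$ accepts $\rho^{\otimes n}$ with probability below $\delta_n$. Some test with $\beta\le e^{-D_n+n\Delta}$ accepts it with probability at least $1-\delta_n$.
>
> (iii) For all $\varepsilon,r\in(0,1)$, $\;0\le g_\varepsilon(r)\le Kr^{1/3}$.

**Proof.** Part (i) is immediate. For (ii), apply Theorem 2 with $\varepsilon=1-\delta_n$ and with $\varepsilon=\delta_n$. In both cases $t<n(\Delta/K)^3$.

For (iii), a feasible postselected protocol has $\overline\beta\ge\beta(M_1)$ and $M_1(\rho^{\otimes n})\ge\delta:=(1-\varepsilon)e^{-nr}$. Conventional protocols are also feasible. Hence $H_\varepsilon(n)\le-\log\overline\beta_{\varepsilon,r}(n)\le H_{1-\delta}(n)$, and Theorem 2 applies to both bounds. ∎

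**Quantum states.** In quantum theory, $D_n$ differs from $\min_{\sigma\in\mathcal F_n}D(\rho^{\otimes n}\|\sigma)$ by $O(\log n)$. Indeed, both minimisations can be restricted to permutation-invariant states, for which the measured and Umegaki relative entropies differ by that much [17]. Theorem 2 therefore contains the generalised quantum Stein's lemma for full-rank $\rho$.

**Channels.** Channel discrimination in GPTs was left open in [1]. Any finite-dimensional compact convex set of channels is itself a state space. Under the minimal tensor product, its tests are all multi-affine assignments of an acceptance probability to $n$-tuples of channels, with no causal structure imposed. For these protocols, Corollary 3 gives Stein's lemma with an exponential strong converse for any two channels in the relative interior of the set.

## III. Optimality

We now show that the powers in Theorem 2 cannot be improved and that the condition on $\rho$ cannot be dropped. Throughout this section the alternative is $\{\sigma^{\otimes n}\}$.

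Both examples combine two tests on separate parts of each system. The first beats all single-copy measurements, but loses its advantage as states are inserted. The second, which we call a *lock*, prevents the combined test from being made deterministic.

### A. A fragile two-copy advantage

To a functional $T$ on $k$ copies we associate the polynomial $p(x)=T(x^{\otimes k})$. Fix a system $\mathsf B$, states $\rho_{\mathsf B},\sigma_{\mathsf B}$ and a vector $\zeta$. If $p$ is positive at both states, its *excess* is
$$
\mathcal X(p)=\log\frac{p(\rho_{\mathsf B})}{p(\sigma_{\mathsf B})}-\partial_\zeta\log p(\rho_{\mathsf B}).
$$
The excess is invariant under positive rescaling and additive under products. By the log-sum inequality, $\mathcal X(\sum_ip_i)$ is at most the average of the $\mathcal X(p_i)$ with weights proportional to $p_i(\rho_{\mathsf B})$.

> **Lemma 4.** There are a GPT $\mathsf B$ with $\dim\mathcal V_{\mathsf B}=3$, interior states $\rho_{\mathsf B},\sigma_{\mathsf B}$, a vector $\zeta$ with $R:=U(\zeta)>0$, and constants $\xi>0$, $\Lambda>1$ such that:
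>
> (i) $\mathcal X(f)\le-\xi$ for every nonzero $f\in\mathcal C_{\mathsf B}^*$;
>
> (ii) for each $s\in[0,\xi]$ there are two-copy functionals $M_1,\dots,M_9$ that sum to $U_2$, take values in $[1/\Lambda,1]$ on product states, and all have excess $s$.

**Proof.** Let $\rho,\sigma,\zeta_0$ be a basis of $\mathbb R^3$, and compute excesses with $\zeta_0$ for now. For $x\in\mathbb R$, let $f_x$ be the functional with values $(1,e^{-x},x)$ on this basis, and put
$$
\tau_x=\zeta_0-(x+1)\rho+e^x\sigma,\qquad U=\tfrac14\big(f_{-1}+(3-e)f_0+ef_1\big).
$$
Then $U(\rho)=U(\sigma)=1$ and $U(\zeta_0)>0$. Moreover, $f_y(\tau_x)=e^{x-y}-1-(x-y)$ is nonnegative and vanishes only for $x=y$.

Let $\mathcal K$ be the cone generated by $\rho$, $\sigma$ and all $\tau_x$. The rays of $\tau_x$ converge to those of $\rho$ and $\sigma$ as $x\to\mp\infty$, so $\mathcal K$ is closed. Within $\mathcal K$, the functional $f_x$ vanishes only on the ray of $\tau_x$. If $f\in\mathcal K^*$ is positive at $\rho$ and $\sigma$, then the inequality $f(\tau_x)\ge0$ at $e^x=f(\rho)/f(\sigma)$ says that $\mathcal X(f)\le0$.

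The product $f_x\otimes f_y$ has excess zero. The derivative of the excess at this point in a direction $W$ is $-W(\Theta)$, where
$$
\begin{aligned}
\Theta&=\zeta_0\otimes\rho+\rho\otimes\zeta_0-(x+y+1)\rho\otimes\rho+e^{x+y}\sigma\otimes\sigma\\
&=\tau_x\otimes\rho+\rho\otimes\tau_y+(e^x\sigma-\rho)\otimes(e^y\sigma-\rho).
\end{aligned}
$$
We have $(f_x\otimes f_y)(\Theta)=0$. If $\Theta$ were a sum of products of elements of $\mathcal K$, each term would have its first factor proportional to $\tau_x$ or its second proportional to $\tau_y$. Then $\Theta$ would vanish in $(\mathbb R^3/\mathbb R\tau_x)\otimes(\mathbb R^3/\mathbb R\tau_y)$, which it does not.

By separation, there is therefore a functional $W$, strictly positive on product states, with $W(\Theta)<0$. Small positive multiples of $W$ added to $f_x\otimes f_y$ realise every small excess $s'>0$, continuously in $s'$.

Do this for $x,y\in\{-1,0,1\}$. The nine products form a basis in which $U_2$ has positive coordinates, and this remains true after a small perturbation. Rescaling gives nine functionals of excess $s'$ that sum to $U_2$.

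Choose $\xi$ so small that this works for all $s'\in[2\xi,3\xi]$. By compactness, the functionals remain uniformly positive on product states if the state space is replaced by a small closed convex neighbourhood of itself. This defines $\mathsf B$, and $\rho_{\mathsf B}=\rho$, $\sigma_{\mathsf B}=\sigma$ are now interior. Finally, set $\zeta=\zeta_0+\xi\rho$. This lowers the excess of a homogeneous polynomial of degree $k$ by $k\xi$, which gives (i) and (ii). ∎

Averaging $\mathcal X(M_y)=s$ with weights $M_y(\rho_{\mathsf B}^{\otimes2})$ shows that the two outcome distributions have relative entropy $2R+s$. Their log-likelihood ratio is bounded in absolute value by $\log\Lambda$.

For even $N$, define a functional $S_{N,s}$ as the acceptance probability of the following procedure. Permute the $N$ systems uniformly at random, and apply $\{M_y\}$ to consecutive pairs. Accept if the total log-likelihood ratio is at least $N(R+s/2)-\sqrt N\log\Lambda$. Chebyshev's inequality and the choice of threshold give
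$$
S_{N,s}(\rho_{\mathsf B}^{\otimes N})\ge\tfrac12,\qquad
-\log S_{N,s}(\sigma_{\mathsf B}^{\otimes N})\ge N(R+s/2)-\sqrt N\log\Lambda. \tag{6}
$$

> **Lemma 5.** Insert arbitrary states into $m<N$ slots of $S_{N,s}$, leaving $k=N-m$ slots free. The resulting polynomial has excess at most
> $$
> F(N,s,m):=k\left[\frac s2\min\Big\{1,\frac{\Lambda^2k}{N}\Big\}-\frac{\xi m}{\Lambda^2N}\right].
> $$

**Proof.** The polynomial is a sum of terms indexed by a permutation and an accepted outcome string. In each term, a pair of free slots contributes excess $s$, a pair with one free slot contributes at most $-\xi$, and the other pairs contribute zero.

Give the terms probabilities proportional to their values at $\rho_{\mathsf B}$. Exchanging two slots while keeping the outcome string fixed changes at most two factors. It therefore changes the probability of a term by a factor of at most $\Lambda^2$. So, for a fixed slot, the probabilities of its $N-1$ possible partners are within a factor $\Lambda^2$ of each other. Each lies between $\Lambda^{-2}/(N-1)$ and $\Lambda^2/(N-1)$.

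The expected number of pairs with two free slots is thus at most $\frac k2\min\{1,\Lambda^2k/N\}$. The expected number with exactly one is at least $km/(\Lambda^2N)$. The log-sum inequality concludes the proof. ∎

### B. Constructing the composition rule

Let $\mathsf A$ be a second GPT. Fix a state $\rho_{\mathsf A}$, a vector $w_0\in\mathcal C_{\mathsf A}$, and vectors $w_1,\dots,w_q$ annihilated by $U$. Write $\nabla=(\partial_{w_1},\dots,\partial_{w_q})$ and $\Delta=\sum_{j\ge1}\partial_{w_j}^2$. For a polynomial $p$ on $\mathcal V_{\mathsf A}$ that is positive at $\rho_{\mathsf A}$, define
$$
\mathcal J(p)=(\partial_{w_0}+\Delta)\log p\,(\rho_{\mathsf A}).
$$
This quantity is also additive under products. A *lock* is a symmetric functional $L$ on $N$ copies of $\mathsf A$ with values in $(0,1]$ on product states.

> **Lemma 6.** Assume that $\mathcal J(f)\ge-1$ for all $f\in\operatorname{int}\mathcal C_{\mathsf A}^*$, and fix $\theta\in(0,\xi]$ and $K_2>0$. Consider a family of triples $(N,s,L)$, with $N$ even, $s\in[0,\xi]$ and $L$ a lock. Suppose that inserting pure states into any $m<N$ slots of $L$ gives a polynomial $p$, of degree $k=N-m$, with
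> $$
> \theta\mathcal J(p)\ge F(N,s,m),\qquad \Delta p(\rho_{\mathsf A})\le K_2k,\qquad |\nabla p(\rho_{\mathsf A})|^2\le K_2k. \tag{7}
> $$
> Then there are $\delta_1>0$ and a composition rule satisfying (C1)–(C4), for the local cone $\mathcal C=\mathcal C_{\mathsf A}\otimes_{\min}\mathcal C_{\mathsf B}$, in which every $\delta_1L\otimes S_{N,s}$ is a test and
> $$
> D^\infty(\rho_{\mathsf A}\otimes\rho_{\mathsf B}\,\|\,\rho_{\mathsf A}\otimes\sigma_{\mathsf B})\le R+\theta U(w_0).
> $$

Here $L$ and $S_{N,s}$ act on the $\mathsf A$ and $\mathsf B$ parts of the same $N$ systems.

**Proof.** Call a functional *elementary* if it belongs to $\operatorname{int}\mathcal C^*$, or if it arises from
$$
L\otimes S_{N,s}\qquad\text{or}\qquad U_N-\delta_1L\otimes S_{N,s}
$$
by inserting pure states into fewer than $N$ slots. Let $\mathcal C_n^*$ be the closed convex cone generated by all permuted tensor products of elementary functionals on $n$ systems in total.

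For $\delta_1<1$, all generators are positive on product states. Hence $\mathcal C_1^*=\mathcal C^*$, and each $\mathcal C_n$ lies between the minimal and maximal tensor products. Conditions (C1)–(C4) hold by construction, and each $\delta_1L\otimes S_{N,s}$ is a test.

Put $\rho=\rho_{\mathsf A}\otimes\rho_{\mathsf B}$ and $\sigma=\rho_{\mathsf A}\otimes\sigma_{\mathsf B}$. For a polynomial $p$ on the joint system, evaluate $\mathcal X$ on $p(\rho_{\mathsf A}\otimes\cdot\,)$ and $\mathcal J$ on $p(\,\cdot\otimes\rho_{\mathsf B})$. We claim that every elementary functional satisfies
$$
\mathcal X(p)\le\theta\mathcal J(p). \tag{8}
$$

For a local effect, $\mathcal X\le-\xi\le-\theta\le\theta\mathcal J$.

Pure states of $\mathcal C$ are products, so insertion into $L\otimes S_{N,s}$ acts separately on the two factors. For the resulting polynomial $p$, inequality (8) follows from Lemma 5 and (7).

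It remains to treat the complementary polynomial $U^k-\delta_1p$. The functional defining $p$ takes values in $[0,1]$ on product states, so the derivative of $p$ at $\rho$ in any fixed direction is $O(k)$. Together with the last two bounds in (7), this gives, for $\delta_1\le\frac12$,
$$
\mathcal X(U^k-\delta_1p)\le-kR+O(\delta_1k),\qquad \mathcal J(U^k-\delta_1p)\ge-O(\delta_1k).
$$
The constants are uniform over the family and the inserted states. Since $R>0$, a sufficiently small $\delta_1$ ensures (8).

By additivity, (8) holds for every generator. As $\Delta\log p\le\Delta p/p$, it implies
$$
p(\rho)\log\frac{p(\rho)}{p(\sigma)}\le\Big(\partial_{\rho_{\mathsf A}\otimes\zeta}+\theta\,\partial_{w_0\otimes\rho_{\mathsf B}}+\theta\sum_{j\ge1}\partial^2_{w_j\otimes\rho_{\mathsf B}}\Big)p\,(\rho).
$$
The left side is sublinear and lower semicontinuous in $p$, and the right side is linear. The inequality therefore holds throughout $\mathcal C_n^*$. Summing it over the outcomes of a measurement replaces $p$ on the right by $U^n$, and gives $D_n\le nR+n\theta U(w_0)$. ∎

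### C. The cube-root law is attained

> **Theorem 7.** There are a GPT with $\dim\mathcal V=6$, a composition rule satisfying (C1)–(C4), interior states $\rho,\sigma$ and constants $c,\delta_0>0$ such that, for all large $n$ and all $\delta\in[e^{-cn},\delta_0]$,
> $$
> H_{1-\delta}(n)\ge nD^\infty(\rho\|\sigma)+c\,n^{2/3}\log^{1/3}(1/\delta).
> $$
> For these states and every $\varepsilon\in(0,1)$, $\;g_\varepsilon(r)=\Theta(r^{1/3})$ as $r\to0$.

For $\delta\le1/n$ in this range, the bound matches Theorem 2 up to a constant factor.

**Proof.** Let $\mathsf A$ be a classical bit with values $\pm1$, whose states are parametrised by the mean $x\in[-1,1]$. Take $\rho_{\mathsf A}$ at $x=0$, with $w_0=0$, $q=1$ and $\partial_{w_1}=d/dx$. A strictly positive effect $f_0+f_1x$ has $\mathcal J=-(f_1/f_0)^2\ge-1$.

Let $u_0$ be a small absolute constant and $\theta=\xi/(5\Lambda^2)$. For each even $N$ and each $u\in[N^{-1/3},u_0]$, set
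$$
s=\theta u,\qquad \kappa=Nu^3,\qquad \alpha=\frac1{Nu},\qquad h(X)=-\kappa(1+\cos\alpha X).
$$
The lock $L$ accepts with probability $e^{h(X)}\in[e^{-2\kappa},1]$, where $X$ is the sum of the $N$ bits. Note that $|h'|\le u^2$, $\alpha\le u^2$ and $\kappa\alpha^2=u/N\le u^4$.

Insert $m$ bits with sum $X_0$, and let $X'=x_1+\dots+x_k$ be the sum of the free bits. Then $p'(0)$ and $p''(0)$ are the uniform averages of $e^hX'$ and $e^h(X'^2-k)$. So the last two bounds in (7) hold with $K_2=1$.

For the first bound, give the free bits the distribution proportional to $e^{h(X_0+X')}$. Then
$$
\mathcal J(p)=k(k-1)\operatorname{Cov}(x_1,x_2)-k(\mathbb Ex_1)^2,
$$
where the first term is absent if $k=1$. Conditioned on all other bits, the mean of $x_1$ has absolute value at most $\sup|h'|\le u^2$.

For $k\ge2$, condition on $Y=X_0+x_3+\dots+x_k$, and put $a_\pm=e^{h(Y\pm2)}$ and $a_0=e^{h(Y)}$. We have $a_\pm/a_0=1+O(u^2)$ and $\log(a_+a_-/a_0^2)=4\kappa\sin^2\!\alpha\,\cos\alpha Y$. Hence
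$$
\operatorname{Cov}(x_1,x_2\mid Y)=\frac{4(a_+a_--a_0^2)}{(a_++2a_0+a_-)^2}=\frac uN\big(\cos\alpha Y+O(u^2)\big). \tag{9}
$$
The conditional means of $x_1$ and $x_2$ coincide, so their covariance is at least the expectation of (9). Thus, for small $u_0$,
$$
\mathcal J(p)\ge k\left[\frac{(k-1)u}{N}\big(\mathbb E\cos\alpha Y-O(u^2)\big)-u^4\right]\ge-2ku. \tag{10}
$$
The final bound also holds for $k=1$.

If $m>Nu/2$, then $F\le ku\big(\theta/2-\xi/(2\Lambda^2)\big)=-2\theta ku$, and (7) follows.

If $m\le Nu/2$, then $\alpha|X_0|\le\frac12$. Equation (9) and the bound on conditional means give $\mathbb Ex_1x_2\le3u^4$, so
$$
\alpha^2\,\mathbb E(Y-X_0)^2\le\frac{N+3N^2u^4}{N^2u^2}\le u+3u^2 .
$$
Therefore $\mathbb E\cos\alpha Y\ge\frac34-u-3u^2$. Since $(k-1)/N\ge1-u$, inequality (10) gives $\mathcal J(p)\ge ku/2$ for small $u_0$. Also $F\le\theta ku/2$, so (7) holds again.

Lemma 6 now yields $D^\infty(\rho\|\sigma)\le R$ for the interior states $\rho=\rho_{\mathsf A}\otimes\rho_{\mathsf B}$ and $\sigma=\rho_{\mathsf A}\otimes\sigma_{\mathsf B}$. By (6), the test $T=\delta_1L\otimes S_{N,s}$ satisfies
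$$
T(\rho^{\otimes N})\ge\tfrac12\delta_1e^{-2\kappa},\qquad
-\log T(\sigma^{\otimes N})\ge NR+\tfrac\theta2N^{2/3}\kappa^{1/3}-\sqrt N\log\Lambda .
$$
Choose $N=2\lfloor n/2\rfloor$ and $\kappa=\frac14\log(1/\delta)$. For $\delta_0=\min\{e^{-4},\delta_1^2/4\}$ and small $c$, this is an allowed value of $\kappa$, and $T(\rho^{\otimes N})\ge\delta$. This proves the first claim.

For the second, take $\delta=2e^{-nr}$, $M_1=T/2$ and $M_2=\varepsilon\delta U_n/2$. This protocol is feasible, and its conditional type II error is at most $T(\sigma^{\otimes N})/(\varepsilon\delta)$. Hence $g_\varepsilon(r)\ge cr^{1/3}-r$ for small $r$. Corollary 3 gives the matching upper bound. ∎

### D. Failure of the strong converse

> **Theorem 8.** There are a finite-dimensional GPT, a composition rule satisfying (C1)–(C4), a boundary state $\rho$, an interior state $\sigma$ and $\varepsilon,\varepsilon'\in(0,1)$ such that
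> $$
> \limsup_{n\to\infty}\frac{H_\varepsilon(n)}n<\liminf_{n\to\infty}\frac{H_{\varepsilon'}(n)}n .
> $$

**Proof.** Fix an integer $q\ge16\Lambda^2$, and let the state space of $\mathsf A$ be the unit ball of $\mathbb R^{q+1}$. Let $\rho_{\mathsf A}$ and $w_0$ be its north and south poles, and let $w_1,\dots,w_q$ be orthonormal directions in the equatorial plane. Every effect satisfies $\sum_{j\ge1}f(w_j)^2\le f(\rho_{\mathsf A})f(w_0)$, so $\mathcal J(f)\ge0$ for strictly positive $f$.

For a unit vector $\nu$, let $f_\nu(x)=1+\nu\cdot x$ on states. For even $N\ge q$, define
$$
L=\frac1{c_N}\int f_\nu^{\otimes N}\,d\nu,\qquad c_N=\int f_\nu(\rho_{\mathsf A})^N\,d\nu,
$$
where $d\nu$ is the uniform measure on the sphere. This is an analogue of the projector onto the symmetric subspace. Hölder's inequality and rotation invariance show that $L$ is a lock, and $L(\rho_{\mathsf A}^{\otimes N})=1$. We verify (7) with $s=\xi$ and $\theta=\xi/8$.

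Insert pure states $x_1,\dots,x_m$. Give $\nu$ the distribution proportional to $f_\nu(\rho_{\mathsf A})^k\prod_if_\nu(x_i)\,d\nu$. Let
$$
z=\big(f_\nu(w_j)/f_\nu(\rho_{\mathsf A})\big)_{j=1}^q
$$
be its stereographic coordinate, so that $|z|^2=f_\nu(w_0)/f_\nu(\rho_{\mathsf A})$. At $\rho_{\mathsf A}$ we have
$$
\frac{\nabla p}{p}=k\,\mathbb Ez,\qquad \frac{\Delta p}{p}=k(k-1)\,\mathbb E|z|^2,\qquad \frac{\partial_{w_0}p}{p}=k\,\mathbb E|z|^2 . \tag{11}
$$
Consequently $\mathcal J(p)=k^2\,\mathbb E|z-\mathbb Ez|^2$.

*The first bound in (7).* The density of $z$ has the form
$$
\varphi(z)\propto(1+|z|^2)^{-N-q}\prod_i|z-z_i|^2,
$$
with one point $z_i\in\mathbb R^q$ for each $x_i\ne\rho_{\mathsf A}$. In particular, $\varphi(z)=O(|z|^{-2q-2})$.

Replace each $|z-z_i|^2$ by $|z-z_i|^2+\eta$ with $\eta>0$. The logarithm of this factor has nonnegative Laplacian, because $q\ge2$. The Laplacian of $\log(1+|z|^2)$ is at most $2q$. Integration by parts then gives
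$$
\mathbb E|\nabla_z\log\varphi|^2=-\mathbb E\,\Delta_z\log\varphi\le2q(N+q),\qquad
\mathbb E\big[(z-\mathbb Ez)\cdot\nabla_z\log\varphi\big]=-q .
$$
Apply Cauchy–Schwarz, as in the Cramér–Rao bound, and let $\eta\to0$ by dominated convergence. We obtain $\mathbb E|z-\mathbb Ez|^2\ge q/(4N)$. Therefore
$$
\theta\mathcal J(p)\ge\frac{\xi qk^2}{32N}\ge\frac{\xi\Lambda^2k^2}{2N}\ge F(N,\xi,m).
$$

*The other two bounds.* Put
$$
I=p(\rho_{\mathsf A})\,\mathbb E|z|^2=L\big(w_0\otimes\rho_{\mathsf A}^{\otimes(k-1)}\otimes x_1\otimes\dots\otimes x_m\big).
$$
By (11), both $\Delta p$ and $|\nabla p|^2$ are at most $k^2I$. For $k=1$ we have $I\le1$.

For $k\ge2$, let $t=N/k$. Apply Hölder's inequality with exponent $t$ for the product of the first $k$ factors and exponent $N$ for each remaining factor. Since $f_\nu(\rho_{\mathsf A})/2$ has the $\mathrm{Beta}(q/2,q/2)$ distribution under $d\nu$,
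$$
I^t\le\frac1{c_N}\int f_\nu(w_0)^tf_\nu(\rho_{\mathsf A})^{N-t}d\nu
=\frac{\Gamma(t+\frac q2)\,\Gamma(N-t+\frac q2)}{\Gamma(\frac q2)\,\Gamma(N+\frac q2)}
\le\left(\frac{t+q/2}{N-t}\right)^{t}.
$$
The last step uses $\log(x-1)\le(\log\Gamma)'(x)\le\log x$ for $x>1$. Hence $I\le(q+2)/k$, and (7) holds with $K_2=q+2$.

*Conclusion.* Let $\rho=\rho_{\mathsf A}\otimes\rho_{\mathsf B}$. Lemma 6 gives $D^\infty(\rho\|\rho_{\mathsf A}\otimes\sigma_{\mathsf B})\le R+\xi/8$. With $o$ the centre of the ball, define the interior state
$$
\sigma=\big(e^{-\xi/8}\rho_{\mathsf A}+(1-e^{-\xi/8})\,o\big)\otimes\sigma_{\mathsf B}.
$$
It dominates $e^{-\xi/8}\rho_{\mathsf A}\otimes\sigma_{\mathsf B}$, so $D^\infty(\rho\|\sigma)\le R+\xi/4$. The weak converse (5) holds for any null state. It shows that $\limsup_nH_\varepsilon(n)/n<R+\xi/2$ for small $\varepsilon$.

On the other hand, the test $\delta_1L\otimes S_{N,\xi}$ accepts $\rho^{\otimes N}$ with probability at least $\delta_1/2$. It accepts $\sigma^{\otimes N}$ with probability at most $S_{N,\xi}(\sigma_{\mathsf B}^{\otimes N})$. Taking $N=2\lfloor n/2\rfloor$ in (6) gives $\liminf_nH_{\varepsilon'}(n)/n\ge R+\xi/2$ for $\varepsilon'=1-\delta_1/2$. ∎

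## IV. Discussion

At simple null states, the generalised Stein's lemma follows from convexity, local tomography, the no-restriction hypothesis and the closure properties (C1)–(C3). Two other features of quantum hypothesis testing do not follow from these assumptions: the square-root size of the second-order term, and the strong converse at all boundary states.

Several questions remain. We have not shown that $D_n/n$ converges for every Brandão–Plenio family in a GPT; Theorem 2 compares the two quantities at each $n$ and does not need this. At fixed error, our upper and lower bounds differ by a factor of $\log^{1/3}n$. Finally, the examples of Section III are closed under tensor products of effects, but we do not claim that they are closed under tensor products of entangled states. It is open whether this further requirement restores the quantum behaviour, and whether the minimal tensor product has a strong converse at every boundary state.
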